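# *For a Few Stages More:* Binarizing the FFT in 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many sparse 1-bit factors does the Fourier back-projection of 1-bit compressive sensing need? The radix-2 FFT of length $N$ has $\log_2N$ factors, with two non-zero entries per row and column. We show that binarizing these entries, by any rule, makes the product asymptotically orthogonal to the Fourier matrix. Our main result is that another wiring repairs this at no leading-order cost. For any fixed accuracy, $\log_2N+O((\log\log N)^4)$ 1-bit factors of the same sparsity suffice, with $(1+o(1))N\log_2N$ rows in total. This total is attainable exactly when the error is $\eta=N^{-o(1)}$. For fixed $c>0$ and $\eta\le 2^{-(\log_2 N)^c}$, the optimal total is $N(\log_2N+\Theta(\log\frac1\eta))$.**

## 1 Introduction

One-bit Compressive Sensing (CS) estimates a sparse signal from the signs of its measurements [1]. With a dither, Projected Back-Projection (PBP) reaches an error of order $m^{-1/2}$, up to logarithms, from $m$ measurements [2]. Feuillen *et al.* [3] showed that this rate survives when the back-projection matrix is binarized entry by entry. Since this destroys the fast algorithm of a Fourier matrix, they also tried binarizing the factors of the FFT butterfly, and left that scheme without a theory.

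We ask whether an accurate 1-bit FFT can be as small as the butterfly. The question differs from those treated in multiplierless FFT design. One approach expands each twiddle factor into additions [4]. With plain binary expansions and the usual error analysis, an error $\eta$ then multiplies the cost by order $\log(\log N/\eta)$. Other approaches fix a very cheap circuit and evaluate its error [5], [6]. Winograd's nesting [7] reduces the number of multiplications, and Stasiński [8] reaches $O(N\log\log N)$ of them at special lengths, under a heuristic on primes. The $o(N\log N)$ algorithm of [9] uses unrestricted complex coefficients. None of these gives arbitrary accuracy from 1-bit factors at the size of the butterfly.

The closest technique is that of Harvey and van der Hoeven [10], who resample a Fourier transform into a multidimensional one and apply polynomial transforms [11]. Their bit-complexity bound can afford a constant-factor loss at each level of recursion. Here, all levels together must lose only a factor $1+o(1)$. We also borrow the conversion of twiddle factors into fractional shifts [12], oversampled gridding [13], [14], and the neglect of interactions between distant digits [15], [16].

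We establish that: (*i*) no 1-bit weights on the butterfly's own wiring approximate a large Fourier matrix; (*ii*) another wiring does, with an optimal leading term and, for small errors, a second term of optimal order; (*iii*) the resulting back-projection keeps the error decay of PBP, without dithering the matrix.

## 2 System Model & Reconstruction

Logarithms are in base 2. We write $e(x)=\exp(2\pi\mathsf i x)$, $\omega_v=e(-1/v)$ and $F_v=[\omega_v^{jk}]_{0\le j,k<v}$. The signal length is $N=2^n$ with $n\ge4$. Implicit constants are absolute unless stated otherwise.

For a matrix $X$, let $\|X\|$ be its spectral norm, $\|X\|_\infty$ its largest entry in modulus, and $\|X\|_+$ its largest absolute row or column sum. The last norm is submultiplicative and dominates the other two, and $\|XY\|_\infty\le\|X\|_\infty\|Y\|_+$. For a square matrix of order $v$, set
$$\|X\|_\star=\max\big(\|X\|_\infty,\ v^{-1/2}\|X\|\big),$$
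so that $\|F_v\|_\star=1$.

A *1-bit factor* is a possibly rectangular matrix with at most two non-zero entries in each row and column, all in the alphabet $\{\pm1\pm\mathsf i\}$ of [3]. A *1-bit transform* is a product
$$\Psi=\lambda B_L\cdots B_1$$
of such factors, with one global gain $\lambda\in\mathbb C$. Its *depth* is $L$, and its *size* is the total number of rows of its factors. A binarized butterfly has depth $n$ and size $Nn$.

Dividing a 1-bit factor by $1+\mathsf i$ gives an *adder layer*, with non-zero entries in $\{\pm1,\pm\mathsf i\}$. The gain absorbs this division, so we work with adder layers. Each row costs at most one complex addition. Permutations, zero-padding and coordinate selection are adder layers.

In the sensing model, $\Phi$ consists of $m$ rows of $F_N$, possibly repeated. An $s$-sparse signal $x$ is observed through its quantized measurements $z\in\frac\epsilon2\{\pm1\pm\mathsf i\}^m$. Let $\hat\Phi$ consist of the same rows of $\Psi$, and estimate
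$$\hat x=\mathsf H_s\big(\tfrac1m\hat\Phi^*z\big),$$
where $\mathsf H_s$ keeps the $s$ largest entries. The adjoint $\Psi^*$ is a 1-bit transform of the same depth and size.

Suppose that $\|\Psi-F_N\|_\star\le\eta$. Then $\|\frac1m(\hat\Phi-\Phi)^*z\|_\infty\le\epsilon\eta/\sqrt2$. The standard inequality $\|x-\mathsf H_s(a)\|_2\le2\|(x-a)_{\mathcal T}\|_2$, with $\mathcal T=\operatorname{supp}x\cup\operatorname{supp}\mathsf H_s(a)$, gives
$$\|x-\hat x\|_2\le 2\max_{|\mathcal T|\le2s}\big\|(x-\tfrac1m\Phi^*z)_{\mathcal T}\big\|_2+2\epsilon\eta\sqrt s. \tag{1}$$
The first term is the usual error bound for PBP with the exact matrix [2]. With $\eta=m^{-1/2}$, binarization therefore adds $2\epsilon\sqrt{s/m}$ to that bound, for every signal, dither and sampling pattern.

## 3 Bounds on the Quantized FFT

We first rule out the original wiring.

**Theorem 1.** *Replace the non-zero entries of the $n$ radix-2 butterfly factors of $F_N$ by arbitrary elements of $\{\pm1\pm\mathsf i\}$. For every gain, the resulting transform satisfies*
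$$\|\Psi-F_N\|_F^2\ge\big(1-\cos(\pi/16)^{2\lfloor n/3\rfloor}\big)\|F_N\|_F^2 .$$

The relative error thus tends to 1. This concerns one binarized butterfly, and does not exclude averaging many independently dithered copies. Our main result avoids that expense.

**Theorem 2.** *Let $0<\eta\le1/8$ and $p=\log(1/\eta)+(\log n)^3$.*

(a) *There is a 1-bit transform with $\|\Psi-F_N\|_\star\le\eta$, with factors of dimensions $O(N)$, depth at most $n+E$ and size at most $N(n+E)$, where*
$$E=O\Big(p\Big(1+\frac{\log n}{\log p}\Big)\Big).$$

(b) *Every 1-bit transform with $\|\Psi-F_N\|\le\eta\sqrt N$ has depth $L\ge n+\frac12\log(1/\eta)-2$ and size at least $NL$.*

Three consequences follow.

- For fixed $\eta$, we have $E=O((\log\log N)^4)$.
- If $\log(1/\eta)\ge n^c$ for a fixed $c>0$, the optimal size is $N(n+\Theta_c(\log\frac1\eta))$.
- The optimal size is $(1+o(1))N\log N$ if and only if $\log(1/\eta)=o(n)$.

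In particular, when $m=N^{o(1)}$, the back-projection in (1) with $\eta=m^{-1/2}$ takes at most $(1+o(1))N\log N$ additions of Gaussian integers, apart from the final gain.

We prove the lower bounds here and Theorem 2(a) in Section 4.

*Proof of Theorem 1.* The nodes at level $\ell$ of the butterfly are the pairs $(j\bmod2^\ell,\ k\bmod2^{n-\ell})$, and the unique path from input $k$ to output $j$ visits these nodes. Write $F_N=A_n\cdots A_1$, with unimodular edge weights. Let $W=W_n\cdots W_1$ be the product of the adder layers replacing these factors. Uniqueness of paths gives
$$W\circ\overline{F_N}=(W_n\circ\overline{A_n})\cdots(W_1\circ\overline{A_1}),$$
where $\circ$ is the entrywise product.

The three layers between levels $\ell$ and $\ell+3$ split into $8\times8$ blocks. Index one block by $j=j_0+2^\ell a$ and $k=k_0+2^{n-\ell-3}c$, with $0\le a,c<8$. For the exact weights, the block equals $[\omega_N^{jk}]$, and hence $[\omega_8^{ac}]$, up to unimodular row and column scalings. For the binarized weights, its entries are fourth roots of unity.

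Cut the entrywise product of the binarized block and the conjugate exact block into sixteen contiguous $2\times2$ matrices $Y$. In each, $Y_{00}Y_{11}/(Y_{01}Y_{10})$ is an odd power of $\omega_8$, so $|\det Y|\ge2\sin(\pi/8)$. Since $\|Y\|_F=2$, this forces $\|Y\|\le2\cos(\pi/16)$. The $8\times8$ block therefore has norm at most $8\cos(\pi/16)$.

Each leftover layer has norm at most 2. Hence
$$|\langle W,F_N\rangle|\le N\,\|W\circ\overline{F_N}\|\le N^2\cos(\pi/16)^{\lfloor n/3\rfloor}.$$
As $\|W\|_F=\|F_N\|_F=N$, minimizing over the gain proves the claim. ∎

*Proof of Theorem 2(b).* The matrix $\Psi$ is invertible, so every factor has at least $N$ rows. Write $\Psi=W/\mu$, where $W$ is a product of $L$ adder layers. The entries of $W$ are Gaussian integers.

The errors $\Delta_j=W_{j1}-\mu\omega_N^j$ satisfy $\sum_j|\Delta_j|^2\le N\eta^2|\mu|^2$. By averaging, some pair $j$, $j'=j+N/8\bmod N$ has $|\Delta_j|^2+|\Delta_{j'}|^2\le2\eta^2|\mu|^2$. In particular, $W_{j1}\ne0$. Since $-\mathsf i$ is not a square in $\mathbb Q(\mathsf i)$,
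$$1\le|W_{j'1}^2+\mathsf i\,W_{j1}^2|\le(4\eta+2\eta^2)|\mu|^2\le5\eta|\mu|^2 .$$
Row 0 of $F_N$ sums to $N$, so Cauchy–Schwarz gives
$$2^L\ge\|W\|_+\ge(1-\eta)|\mu|N\ge N/(4\sqrt\eta).\qquad∎$$

## 4 Construction of the 1-bit FFT

Almost all our layers come from polynomial transforms, which are exact and already binary. We gather the remaining coefficients into a few diagonal matrices and expand only those into additions.

### 4.1 Rounding and polynomial transforms

For $\ell\ge1$, a matrix has *type* $(u,\ell)$ if it is a product of $O(\ell)$ adder layers and $O(1)$ diagonal matrices with entries of modulus at most $2^{O(\ell)}$, all of dimensions $O(u)$.

Types are preserved by taking submatrices and products of a bounded number of factors. A direct sum of matrices of types $(u_\nu,\ell)$ has type $(\sum u_\nu,\ell)$, because identity layers can be inserted to align the diagonal factors.

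**Lemma 1.** *If $X$ has type $(u,\ell)$ and $h\ge1$, there is a 1-bit transform $\tilde X$ of depth $O(\ell+h)$ and dimensions $O(u)$ with $\|X-\tilde X\|_+\le2^{-h}$.*

*Proof.* Round the diagonal entries to $2^{-h'}\mathbb Z[\mathsf i]$. Adder layers have $\|\cdot\|_+\le2$, so the product changes by at most $2^{O(\ell)-h'}$. Thus some integer $h'=h+O(\ell)$ suffices.

Move the denominators into the gain. Each remaining Gaussian integer has $O(\ell+h)$ bits and is applied by Horner's rule. A doubling takes the two layers $(x,y)\mapsto(x,y,y)\mapsto(x,2y)$. An update $y\leftarrow y+\alpha x$ with $\alpha\in\{0,\pm1,\pm\mathsf i\}$ takes one layer. ∎

**Lemma 2** (polynomial transform [11]). *Let $2\le r_1,\dots,r_d\le q$ be powers of two, and $D=\operatorname{diag}(\omega_{2q}^k)_{k<q}$. Then*
$$F_{r_1}\otimes\cdots\otimes F_{r_d}\otimes F_q=\Pi\,(I\otimes F_qD)\,P\,(I\otimes D^{-1}),$$
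*where $\Pi$ is a permutation and $P$ is a product of $\log(r_1\cdots r_d)$ square adder layers. The $q\times q$ blocks of $P$ are signed permutations, and $\|P\|=\sqrt{r_1\cdots r_d}$.*

*Proof.* Identify $\mathbb C^q$ with $\mathbb C[y]/(y^q+1)$, where multiplication by $y$ is a signed permutation. Let $P$ be the $d$-dimensional Fourier transform over this ring with roots $y^{2q/r_\nu}$. Each radix-2 stage consists of maps $(f,g)\mapsto(f+y^cg,\ f-y^cg)$. It is an adder layer equal to $\sqrt2$ times an orthogonal matrix.

Row $a$ of $F_qD$ evaluates a polynomial at $\omega_{2q}^{2a+1}$. Therefore row $(j_1,\dots,j_d,a)$ of $(I\otimes F_qD)P(I\otimes D^{-1})$ is row $((2a+1)j_1,\dots,(2a+1)j_d,a)$ of the left-hand side. This reindexing is bijective because $2a+1$ is odd. ∎

### 4.2 Auxiliary transforms

The next tool has large constants, and we use it only on transforms of order $2^{O(p)}$. Its proof combines nesting [7] with the idea, from [9], of running in-place factorizations in step on coprime axes.

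**Lemma 3.** *For every power of two $M\ge2$ and every $a\ge1$, the matrix $F_M^{\otimes a}$ and its inverse have type $(M^a,a\log M)$.*

*Proof.* The inverse is a scaled row permutation of the matrix. By Lemma 2, it suffices to treat $a=1$, and we may assume that $M$ is large.

We use two classical identities. Cooley–Tukey writes $F_{uv}$ as a product of $F_u\otimes I_v$, $I_u\otimes F_v$, a unimodular diagonal matrix and permutations. Bluestein's identity is
$$F_v=\Gamma\,[\theta_{j+k}]\,\Gamma,\qquad\Gamma=\operatorname{diag}(\omega_{2v}^{-j^2}),\quad\theta_j=\omega_{2v}^{j^2}.$$
For any $v'\ge2v$, a Fourier expansion of $(\theta_j)_{j<v'}$ shows that
$$[\theta_{j+k}]_{j,k<v}\ \text{ is the top-left block of }\ F_{v'}\operatorname{diag}(\gamma)F_{v'},\qquad|\gamma_c|\le1. \tag{2}$$

*Short lengths.* Let $t$ be the power of two with $\log M\le t^4<16\log M$, and let $v\le t$. Take the Lagrange polynomials in $y$ for the nodes $c=0,\dots,2v-2$, and replace each monomial $y^j$ by $\theta_j$. This gives numbers $\delta_c$ with $|\delta_c|\le(2t)!$ and $\theta_j=\sum_c\delta_cc^j$ for $j\le2v-2$. Hence
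$$[\theta_{j+k}]=V^T\operatorname{diag}(\delta)V,\qquad V=[c^k].$$
The matrix $V$ has $O(t^2)$ integer entries of $O(t\log t)$ bits. Applying them one at a time by Horner's rule takes $O(t^4)$ layers of dimensions $O(v)$, and likewise for $V^T$. Thus $F_v$ has type $(v,\log M)$. A bounded number of Cooley–Tukey steps extends this to all powers of two $v\le t^{36}$.

Set $r=t^{12}$, and let $d$ be the largest integer with $r^{2d}\le M$. Then $2\le d\le r^{1/3}$. By Lemma 2, $F_r^{\otimes d}$ has type $(r^d,\log M)$.

*A common pattern for all $v\le r$.* Use (2) with $v'=2r$, and separate even from odd $c$. This writes the $r\times r$ matrix $F_v\oplus0$ as a sum of two terms $D_1F_rD_2F_rD_3$, where the $D_k$ are diagonal with entries of modulus at most 1. Each such entry is a sum of two unimodular numbers. We thus obtain sixteen terms with unimodular diagonals. The same argument applies to $-F_v^{-1}\oplus0=-v^{-1}\overline{F_v}\oplus0$.

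For $\mathsf U(Y)=\begin{pmatrix}I&Y\\0&I\end{pmatrix}$, we have
$$\mathsf U(Y+Y')=\mathsf U(Y)\mathsf U(Y'),\qquad\mathsf U(Y_1Y_2)=(Y_1\oplus Y_2^{-1})\,\mathsf U(I)\,(Y_1^{-1}\oplus Y_2).$$
With $Y_1=D_1F_rD_2$ and $Y_2=F_rD_3$, each outer factor is $I_2\otimes F_r$ between two monomial matrices (a permutation times a diagonal). Lower shears are obtained by exchanging the two halves. Finally,
$$\begin{pmatrix}I&F_v\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-F_v^{-1}&I\end{pmatrix}\begin{pmatrix}I&F_v\\0&I\end{pmatrix}=\begin{pmatrix}0&F_v\\-F_v^{-1}&0\end{pmatrix},$$
which is $I_2\otimes F_v$ up to monomial factors.

Consequently, $I_2\otimes F_v$ is a submatrix of a product of bounded length. Its factors have order $2r$ and are of three kinds: $I_2\otimes F_r$, $\mathsf U(I)$, and monomial matrices with entries of modulus at most $r$. The sequence of kinds does not depend on $v$.

*Coprime axes.* Ingham's theorem [17] states that $[x,x+x^\vartheta]$ contains $(1+o(1))x^\vartheta/\ln x$ primes for fixed $5/8<\vartheta<1$. Since $r^{2/3}\le r/d$, there are $d$ distinct primes $v_\nu\in[r-r/d,r]$. Their product $v$ lies in $[r^d/4,r^d]$.

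Tensor the $d$ factorizations, factor by factor. The monomial factors remain monomial, with entries at most $r^d\le M$. The matrix $\mathsf U(I)^{\otimes d}$ takes $d$ adder layers, and $F_r^{\otimes d}$ was treated above. By the Chinese remainder theorem, $\bigotimes F_{v_\nu}$ equals $F_v$ up to permutations. Thus $I_{2^d}\otimes F_v$ has type $(2^dv,\log M)$. By padding, $I_k\otimes F_v$ has type $(kv,\log M)$ for every $k\ge2^d$.

Choose a power of two $u$ with $2M\le v^2u<4M$. Then $u<64r^2\le t^{36}$ and $vu\ge2^d$. Two Cooley–Tukey steps show that $F_{v^2u}$ has type $(M,\log M)$, and (2) transfers this to $F_M$. ∎

### 4.3 Separating the digits

The main step turns one Fourier transform into a multidimensional one that is only slightly larger. It treats many axes with a bounded number of diagonal factors.

**Lemma 4.** *Let $d\ge1$ and $h\ge\max(d,2)$ be integers. Let $1/\beta,b,r,q$ be powers of two with*
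$$1/\beta\ge\max(d,2),\qquad b\ge8h/\beta,\qquad q\ge r\ge2^hb^2 .$$
*For $M=r^dq$ and $G=F_r\oplus F_{\beta r}$, there is an exact factorization*
$$F_M=R\,(G^{\otimes d}\otimes F_q)\,S, \tag{3}$$
*where $R$ selects distinct rows and $\|S\|_+\le b^{O(d)}$. Moreover, some $\tilde S$ of type $(M,d\log b)$ satisfies $\|S-\tilde S\|_+\le b^{O(d)}2^{-h}$.*

*Proof.* Write the row and column indices as
$$j=\sum_{\nu=1}^dr^{\nu-1}j_\nu+r^dj',\qquad k=k'+q\sum_{\nu=1}^dr^{d-\nu}k_\nu,$$
with $0\le j_\nu,k_\nu<r$ and $0\le j',k'<q$. Define $\tau_d=k'/q$ and $\tau_\nu=(k_{\nu+1}+\tau_{\nu+1})/r$ for $\nu<d$. These numbers lie in $[0,1)$, and
$$\omega_M^{jk}=\omega_q^{j'k'}\prod_\nu e\big(-j_\nu(k_\nu+\tau_\nu)/r\big). \tag{4}$$
Each axis therefore needs a fractional shift. We implement it on two frequency bands, sampling the narrow one at a lower rate.

*Two bands.* For $\sigma\in\{\beta,1\}$, let $J_\beta=[0,\beta/2)$ and $J_1=[\beta/2,1)$. Enlarge $J_\sigma$ by $\beta/8$ on each side. Convolve its indicator $h$ times with the uniform density on $[-\frac\beta{8h},\frac\beta{8h}]$. The result $\psi_\sigma$ is continuous, takes values in $[0,1]$, equals 1 on $J_\sigma$, and vanishes outside an open interval of length $\sigma$.

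The kernel $g_\sigma(x)=\sigma^{-1}\int\psi_\sigma(\xi)e(\xi x)\,d\xi$ satisfies
$$|g_\sigma(x)|\le\min\Big(1,\Big(\frac{4h}{\pi\beta|x|}\Big)^h\Big),\qquad|g_\sigma'(x)|\le4\pi. \tag{5}$$
For $\xi\in J_\sigma$, Poisson summation leaves a single term:
$$\sum_{l\in\sigma^{-1}\mathbb Z}g_\sigma(l-x)\,e(-\xi l)=e(-\xi x). \tag{6}$$

Index the columns of $G$ by the pairs $(\sigma,l)$, with $l\in\sigma^{-1}\mathbb Z$ taken modulo $r$. Let $f(x)$ be the vector with entries $\sum_{a\in\mathbb Z}g_\sigma(l+ar-x)$. By (6), if $j_\nu/r\in J_\sigma$, then entry $j_\nu$ in block $\sigma$ of $Gf(x)$ equals $e(-j_\nu x/r)$. Define column $k$ of $S$ as
$$f(k_1+\tau_1)\otimes\cdots\otimes f(k_d+\tau_d)\otimes\mathbf e_{k'},$$
where $\mathbf e_{k'}$ is a standard basis vector. Then (4) gives (3).

*Localization.* Put $w=b^2$, $w_0=w-2b$ and $c_\nu=w_0\lfloor k_\nu/w_0\rfloor$. The columns sharing $(c_1,\dots,c_d,k')$ form a *box*. On each box, freeze the shifts at $\bar\tau_d=\tau_d$ and $\bar\tau_\nu=c_{\nu+1}/r$ for $\nu<d$. Then $|\tau_\nu-\bar\tau_\nu|\le w/r\le2^{-h}$.

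Let $\tilde g_\sigma$ be the $w$-periodization of $g_\sigma$. To define $\tilde S$, replace $f(k_\nu+\tau_\nu)$ by the vector with entries $\tilde g_\sigma(l-k_\nu-\bar\tau_\nu)$ for $l$ in the window $[c_\nu-b,\ c_\nu-b+w)$. These entries are placed modulo $r$, with zeros elsewhere.

*Error.* For $u\in\mathbb Z$, let $\phi(u)=\max_{\sigma,\,0\le\tau\le1}|g_\sigma(u-\tau)|$. By (5), $\phi\le1$, and $\phi(u)\le2^{-h}(b/u)^2$ for $|u|\ge b$. Hence $\|\phi\|_1=O(b)$ and $\sum_{|u|\ge b}\phi(u)\le4b2^{-h}$.

The window contains all $l$ with $|l-k_\nu|\le b$. Before reduction modulo $r$, the change to entry $(\sigma,l)$ is therefore at most $\zeta(l-k_\nu)$, where
$$\zeta(u)=(4b+4\pi)2^{-h}\,\mathbf 1_{|u|\le w}+\phi(u)\,\mathbf 1_{|u|>b}.$$
The first term accounts for periodization and freezing, and the second for truncation. Thus $\|\zeta\|_1=O(b^32^{-h})$.

These envelopes depend only on $l-k_\nu$, so they bound both row and column sums. There are $2^d$ choices of bands, which gives
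$$\|S\|_+\le2^d\|\phi\|_1^d\le b^{O(d)},$$
$$\|S-\tilde S\|_+\le2^d\big((\|\phi\|_1+\|\zeta\|_1)^d-\|\phi\|_1^d\big)\le b^{O(d)}2^{-h}.$$

*Type.* Poisson summation also gives
$$\tilde g_\sigma(x)=\frac1{\sigma w}\sum_v\psi_\sigma(v/w)\,e(vx/w),$$
where $v$ ranges over $\sigma w$ consecutive integers. Since $c_\nu$ is a multiple of $1/\beta$, we can use coordinates relative to $c_\nu$ on both grids. Reading the window modulo $w$, the map on axis $\nu$ of a box is a set of columns of
$$(F_w^{-1}\oplus F_{\beta w}^{-1})\;\Delta_\nu\;U\,F_w .$$
Here $U$ is the adder layer that copies frequency $v\bmod w$ to position $(\sigma,v\bmod\sigma w)$. The matrix $\Delta_\nu$ is diagonal, with entries $\psi_\sigma(v/w)e(-v\bar\tau_\nu/w)$.

Tensor these maps over the $d$ axes. The matrices $\Delta_\nu$ merge into one diagonal, and $U^{\otimes d}$ takes $d$ layers. Lemma 3 applies to $F_w^{\otimes d}$. Up to permutations, the leftmost factor is a direct sum of matrices $(F_w^{-1})^{\otimes a}\otimes(F_{\beta w}^{-1})^{\otimes(d-a)}$, each handled by two uses of Lemma 3. Since $(1+\beta)^d<3$, the box map has type $(w^d,d\log b)$.

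The windows on one axis have total length $\lceil r/w_0\rceil w\le(1+2/d)r$. The direct sum of all box maps therefore has type $(M,d\log b)$. It remains to add overlapping outputs. On each axis, a position belongs to at most four windows, so two adder layers per axis suffice, without increasing the dimension. ∎

### 4.4 Proof of Theorem 2(a)

If $p>n$, Lemmas 1 and 3 already give depth $O(p)$ and dimensions $O(N)$. Assume that $p\le n$, and set
$$h=\lceil C_1p\rceil,\qquad d_0=\lceil4p^{1/3}\rceil,$$
where $C_1$ is a large constant. Let $1/\beta$ and $b$ be the smallest powers of two with $1/\beta\ge n^2$ and $b\ge8h/\beta$. Then $\log b=O(\log n+\log C_1)$. For large $C_1$, we have $b^2\le2^h$ and $d_0\le h$.

*Recursion.* We approximate matrices $F_M\Omega$, where $\Omega$ is diagonal and unimodular, starting with $M=N$ and $\Omega=I$. If $\log M<4h$, we stop. Lemmas 1 and 3 then give error $2^{-h}$ with $O(h)$ layers of dimensions $O(M)$.

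Otherwise, choose
$$\log r=\max\Big(2h,\Big\lceil\frac{\log M}{d_0}\Big\rceil\Big),\qquad d=\Big\lfloor\frac{\log M}{\log r}\Big\rfloor-1,\qquad q=M/r^d.$$
Then $1\le d\le\min(d_0,n)$ and $r\le q<r^2$, so Lemma 4 applies. Applying Lemma 2 to the $2^d$ direct summands of $G^{\otimes d}$ turns (3) into
$$F_M\Omega=R'\,(I\otimes F_qD)\,P\,X,\qquad X=(I\otimes D^{-1})S\,\Omega. \tag{7}$$
Here $R'$ selects rows. After padding with identity layers, $P$ consists of $\log(M/q)$ adder layers of order $(1+\beta)^dM$. Its $q\times q$ blocks are signed permutations or zero, and $\|P\|\le r^{d/2}$.

We keep $R'$ and $P$ exact and approximate $F_qD$ recursively. Since $d\log b=O(h)$, Lemmas 4 and 1 replace $X$ by a 1-bit transform $\tilde X$ of depth $O(h)$ and dimensions $O(M)$, with
$$\|\tilde X\|_+\le A,\qquad\|X-\tilde X\|_+\le A2^{-h},\qquad A=b^{O(d_0)}.$$
All copies of the recursive transform have the same gain, so the result is again a 1-bit transform.

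If $\log r=2h$, the recursion stops at the next call. Otherwise, $\log q\le4\log M/d_0\le p^{-1/3}\log M$. The number of levels is therefore
$$K\le1+3\log n/\log p .$$

*Accuracy.* The block structure and the norm of $P$ imply, for any $Z$ and $Y$ of matching dimensions,
$$\|R'(I\otimes Z)PY\|_\star\le\|Z\|_\star\|Y\|_+ .$$
By (7), an error $\eta'$ at length $q$ becomes at most $A(\eta'+2^{-h})$ at length $M$. The final error is thus at most $(2A)^K2^{-h}$. Since $(\log n)^2\le p^{2/3}$,
$$K\log(2A)=O\big(p^{1/3}\log n\,(\log n+\log C_1)\big)=O(p\log C_1).$$
For a sufficiently large absolute $C_1$, the final error is at most $2^{-p}\le\eta$.

*Depth and size.* The depths $\log(M/q)$ of the matrices $P$ telescope to at most $n$. The values of $d$ also sum to at most $n$. Counting all parallel copies, each of these layers has at most
$$(1+\beta)^nN\le(1+2/n)N$$
rows. Together they contribute at most $N(n+2)$ rows.

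The remaining layers number $O(h(K+1))$ and have dimensions $O(N)$. This gives the stated value of $E$. ∎

## 5 Conclusion

The butterfly loses its correlation with the Fourier matrix when its weights are binarized. With another wiring, 1-bit factors of the same sparsity reach any error $N^{-o(1)}$ at asymptotically the same depth and size, and preserve the error decay of PBP.

These results are asymptotic. The constants in $E$ are large, and we claim no gain at practical lengths. Optimality refers to the layered format of Section 2, where wiring is free and copied values count as rows. The exact order of the excess size remains open when $\log(1/\eta)=n^{o(1)}$. In particular, we do not know whether size $N\log N+O(N)$ suffices at every fixed accuracy.

## References

[1] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *Proc. CISS*, 2008.

[2] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," *Inf. Inference*, vol. 9, 2020.

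[3] T. Feuillen, M. Davies, L. Vandendorpe and L. Jacques, "One bit to rule them all: Binarizing the reconstruction in 1-bit compressive sensing," arXiv:2008.07264, 2020.

[4] M. D. Macleod, "Multiplierless implementation of rotators and FFTs," *EURASIP J. Appl. Signal Process.*, no. 17, 2005.

[5] D. F. G. Coelho and R. J. Cintra, "Discrete Fourier transform approximations based on the Cooley-Tukey radix-2 algorithm," arXiv:2402.16225, 2024.

[6] L. Portella, F. M. Bayer and R. J. Cintra, "Multiplierless DFT approximation based on the prime factor algorithm," arXiv:2602.15218, 2026.

[7] S. Winograd, "On computing the discrete Fourier transform," *Math. Comp.*, vol. 32, 1978.

[8] R. Stasiński, "Fast discrete Fourier transform algorithms requiring less than O(N log N) multiplications," arXiv:2303.02647, 2023.

[9] OpenAI, "An explicit power saving for the exact discrete Fourier transform," preprint, github.com/openai/math, 2026.

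[10] D. Harvey and J. van der Hoeven, "Integer multiplication in time O(n log n)," *Ann. of Math.*, vol. 193, 2021.

[11] H. J. Nussbaumer and P. Quandalle, "Fast computation of discrete Fourier transforms using polynomial transforms," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 27, 1979.

[12] A. Edelman, P. McCorquodale and S. Toledo, "The future fast Fourier transform?," *SIAM J. Sci. Comput.*, vol. 20, 1999.

[13] A. Dutt and V. Rokhlin, "Fast Fourier transforms for nonequispaced data," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[14] P. T. P. Tang, J. Park, D. Kim and V. Petrov, "A framework for low-communication 1-D FFT," *Proc. SC*, 2012.

[15] D. Coppersmith, "An approximate Fourier transform useful in quantum factoring," arXiv:quant-ph/0201067.

[16] G. D. Kahanamoku-Meyer *et al.*, "A log-depth in-place quantum Fourier transform that rarely needs ancillas," preprint, 2025.

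[17] A. E. Ingham, "On the difference between consecutive primes," *Quart. J. Math.*, vol. 8, 1937.
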